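\documentclass[11pt]{article}
\title{Tracy--Widom Limits for Quenched Tails of Random Path Sums in Thin Rectangles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ep}{\varepsilon}
\newcommand{\TW}{\mathrm{TW}}

\begin{document}
\maketitle

\begin{abstract}
We study the sum of the weights along a uniformly chosen up-right path, conditioned on the weights. Take independent standardized weights with bounded $p$th moments, $p>2$, in an $N\times M$ rectangle with $M\to\infty$ and $M=o(N^{3(p-2)/(7p)})$. We prove that the logarithm of the quenched tail probability has Tracy--Widom fluctuations at every fixed fraction of the asymptotic maximal sum. The same holds in the Brownian model. For a square with i.i.d.\ atomless weights having all exponential moments, we prove the corresponding statement at almost every temperature in an interval, assuming that the associated polymer converges to the directed landscape on that interval. The main step is a rigidity theorem for coupled directed landscapes.
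\end{abstract}

\section{Introduction and Statement of Results}

\quad This paper uses the geometry of the directed landscape to find the fluctuations of the tail of a quenched distribution. The environment $X$ consists of independent weights on $\Box_{N,M}=\{1,\dots,N\}\times\{1,\dots,M\}$. An up-right path $\sigma$ from $(1,1)$ to $(N,M)$ is chosen uniformly, and we write
\[
S_\sigma=\sum_{a\in\sigma}X_a,\qquad \mu_X=\text{the law of }\frac{S_\sigma}{\sqrt{M+N-1}}\text{ given }X.
\]

Gromoll, Meckes, and Petrov \textbf{[15]} proved that $\mu_X$ is asymptotically Gaussian when $M$ is proportional to $N$ and the weights have enough moments. Grzybowski \textbf{[16]} extended this to some dependent and heavy-tailed weights and to other ways of choosing the summands. These theorems describe the center of $\mu_X$. The right endpoint of its support is the rescaled last passage time, whose fluctuations are Tracy--Widom in solvable cases and in thin rectangles \textbf{[2]}, \textbf{[5]}. Section 1.3 of \textbf{[15]} contrasts the two regimes. Our subject is the range between them.

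The exponential order of the tail in that range is the Legendre transform of the free energy of the directed polymer; see Carmona \textbf{[7]} and Comets, Popov, and Vachkovskaia \textbf{[8]}. The latter paper also has sharp asymptotics in high dimension under weak disorder. In the plane, Tracy--Widom limits are known for the logarithm of the partition function $Z(\beta)=\sum_\sigma e^{\beta S_\sigma}$ in the Brownian model \textbf{[6]} and in thin rectangles \textbf{[1]}. We know of no earlier limit law for the planar tail itself in this range.

To state the results, let $\Psi=\Gamma'/\Gamma$, fix $\theta>0$, and set
\begin{gather*}
\beta=\sqrt{\Psi'(\theta)},\qquad v=\frac{2(\theta\Psi'(\theta)-1)}{\beta},\qquad A=\Big(\frac{-\Psi''(\theta)}{2}\Big)^{1/3},\\
I=\theta\Psi'(\theta)-1+\Psi(\theta)+\log\Psi'(\theta).
\end{gather*}
Here $v$ is the $\beta$-derivative of the convex free energy computed in \textbf{[19]}, and it runs through $(0,2)$ as $\theta$ varies. We write $\TW$ for the GUE Tracy--Widom law.

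\begin{theorem}Suppose the weights are independent with mean $0$, variance $1$, and $\E|X_a|^p\le K$ for some $p>2$. Suppose $M\to\infty$ and $M=o\big(N^{3(p-2)/(7p)}\big)$. Then for every $\theta>0$,
\[
\frac{\log\mu_X\big[v\sqrt M,\infty\big)+IM}{AM^{1/3}}\xrightarrow{D}\TW,\text{ as }N\to\infty.
\]
\end{theorem}

The support of $\mu_X$ ends near $2\sqrt M$, so every fixed fraction of the maximum is covered. The restriction on $M$ is essentially the one Bodineau and Martin \textbf{[5]} need for the maximum alone. The theorem also gives the fluctuations of the ordered path sums.

\begin{corollary}Under the same assumptions, let $k=\big\lceil e^{-IM}\binom{N+M-2}{M-1}\big\rceil$ and let $S_{(k)}$ be the $k$th largest of the sums $S_\sigma$. Then
\[
\frac{\beta}{A}M^{1/6}\bigg(\frac{S_{(k)}}{\sqrt{M+N-1}}-v\sqrt M\bigg)\xrightarrow{D}\TW,\text{ as }N\to\infty.
\]
\end{corollary}

As $\theta\to0$ we have $v\to2$ and $\beta/A\to1$, which are the constants for the maximum. Both statements come from the Brownian model of O'Connell and Yor \textbf{[20]}. For independent standard Brownian motions $B_j$ and times $0=r_0<r_1<\dots<r_n=n$, let
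\[
H(r)=\sum_{j=1}^n\big(B_j(r_j)-B_j(r_{j-1})\big).
\]
Let $\mu_n$ be the law of $H(r)$ given the motions, with $r$ chosen uniformly.

\begin{theorem}For every $\theta>0$ and every deterministic sequence $E_n=vn+o(n^{2/3})$,
\[
\frac{\log\mu_n[E_n,\infty)+In+\beta(E_n-vn)}{An^{1/3}}\xrightarrow{D}\TW,\text{ as }n\to\infty.
\]
\end{theorem}

These results do not follow from the limit law of the partition function. All inverse temperatures within $O(n^{-1/3})$ of $\beta$ affect the logarithm of the tail at order $n^{1/3}$, so their joint fluctuations in one environment are needed. Put another way, the sum under the polymer measure must fluctuate by $o(n^{2/3})$, and convexity gives only $O(n^{2/3})$. Ganguly, Ginsburg, and Himwich \textbf{[14]} study such joint fluctuations for the continuum polymer. They prove independence at widely separated temperatures and stability in a sufficiently small polynomial window, and they conjecture a transition at the scale corresponding to $n^{-1/6}$.

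We obtain stability at scale $n^{-1/3}$ from a statement about the directed landscape $\LL(x,s;y,t)$, $s<t$, of Dauvergne, Ortmann, and Vir\'ag \textbf{[11]}.

\begin{definition}Directed landscapes $(\LL_u)_{u\in\Z}$ on one probability space form a \textbf{convex family} with constant $c\ge0$ if
\begin{enumerate}[(a)]
\item the restrictions of the whole family to time intervals with disjoint interiors are independent,
\item the joint law is invariant under translations of space and time, and
\item almost surely $(\LL_{u+1}-2\LL_u+\LL_{u-1})(x,s;y,t)\ge-c(t-s)$ for all $u$ and $(x,s;y,t)$.
\end{enumerate}
\end{definition}

\begin{theorem}All members of a convex family are almost surely equal.
\end{theorem}

Theorem 1.3 uses this together with the convergence of the Brownian polymer to the directed landscape, which we take from the preprints \textbf{[24]} and \textbf{[13]} and state as Theorem 3.1.

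Our last result concerns square grids and is conditional. For lattice points $z\le z'$, let $Z_b(z,z')$ be the sum of $e^{bS_\sigma}$ over up-right paths from $z$ to $z'$. Put $z_N(x,t)=(\lfloor tN+xN^{2/3}\rfloor,\lfloor tN-xN^{2/3}\rfloor)$. We say that the polymer \emph{has a landscape limit at $b$} if, for some constants $f(b)$ and $a_1(b),a_2(b)>0$,
\[
\frac{\log Z_b\big(z_N(x,s),z_N(y,t)\big)-(t-s)Nf(b)}{N^{1/3}}\xrightarrow{D}a_1(b)\,\LL\big(a_2(b)x,s;a_2(b)y,t\big)\tag{1.1}
\]
in the topology of uniform convergence on compact sets.

\begin{theorem}Let $M=N$, and let the weights be i.i.d., atomless, and centered, with all exponential moments finite. Assume that the polymer has a landscape limit at every $b$ in an open interval $J\subset(0,\infty)$. Then for Lebesgue-almost every $b\in J$,
\[
\frac{\log\#\{\sigma:S_\sigma\ge f'(b)N\}-\big(f(b)-bf'(b)\big)N}{a_1(b)N^{1/3}}\xrightarrow{D}\TW,\text{ as }N\to\infty.
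\]
\end{theorem}

Assumption (1.1) is KPZ universality for the lattice polymer, and we do not prove it. Recent announcements of results of this kind are reported in \textbf{[13, Remark 1.6]}. We do not rely on them.

\section{Rigidity and Convergence}

\subsection{General Rigidity}

\quad We use the following properties of the directed landscape. Put $g(x,y)=(1+|x|+|y|)^{1/4}$. In this subsection Brownian motions are two-sided with variance $2$ unless stated otherwise.

\begin{enumerate}[label=(L\arabic*)]
\item $\LL$ is continuous, has independent increments in time, and satisfies
\[
\LL(x,s;y,t)=\max_z\big[\LL(x,s;z,r)+\LL(z,r;y,t)\big],\qquad s<r<t.
\]
The law of $\LL(0,0;0,1)$ is $\TW$. The law of $\LL$ is invariant under translations, the scaling $\ep^{-1}\LL(\ep^2x,\ep^3s;\ep^2y,\ep^3t)$, the flip $\LL(-y,-t;-x,-s)$, and the shear $\LL(x+\nu s,s;y+\nu t,t)+2\nu(y-x)+\nu^2(t-s)$. See \textbf{[11, Section 10]}.

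\item There is a random $\Xi$ with all exponential moments finite such that
\[
\Big|\LL(x,s;y,t)+\frac{(x-y)^2}{t-s}\Big|\le\Xi\,(t-s)^{1/4}g(x,y)
\]
for all $x,y$ and $0\le s<t\le2$. This is a weak form of \textbf{[11, Corollary 10.7]}.

\item A geodesic is a continuous path along which $\LL$ is additive. Geodesics exist and are almost surely unique for fixed endpoints. Fix $\Lambda>0$ and $\tau\in(0,\frac12)$, and let $\gamma$ range over geodesics from $(x,0)$ to $(y,1)$ with rational $x,y\in[-\Lambda,\Lambda]$. Almost surely these paths are uniformly bounded, and $(\gamma(\tau),\gamma(1-\tau))$ takes finitely many values. Indeed, by \textbf{[12, Lemmas 3.1 and 3.3]}, every sequence of them has a subsequence whose members coincide on $[\tau,1-\tau]$.

\item Fix $x_0,\Lambda$, and $s<t$. Almost surely, for all $x$ close enough to $x_0$, the difference $\LL(x,s;y,t)-\LL(x_0,s;y,t)$ does not depend on $y\in[-\Lambda,\Lambda]$. Indeed, for $y<y'$ the function $x\mapsto\LL(x,s;y',t)-\LL(x,s;y,t)$ is nondecreasing, and for fixed $y,y'$ it is locally constant off a set of dimension $\frac12$ \textbf{[3]}, \textbf{[4]}. By shear invariance this set almost surely misses $x_0$. Take $y'=-y=\Lambda$, and use monotonicity for the intermediate points.

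\item Let $\mathcal A(y)=\LL(0,0;y,t)$. On a compact interval, the law of $\mathcal A-\mathcal A(0)$ has a bounded density with respect to Brownian motion \textbf{[10]}. By scaling, the bound is uniform for $t$ in compact subsets of $(0,\infty)$. Also, if $\phi\ge0$ is continuous, piecewise linear, and compactly supported, then the law of $\mathcal A+\phi$ is absolutely continuous with respect to that of $\mathcal A$. This follows from the Cameron--Martin theorem and the Brownian Gibbs property \textbf{[9]}, because raising the top curve preserves non-intersection.

\item If $B$ is a Brownian motion independent of $\LL$, then $y\mapsto\max_x[B(x)+\LL(x,0;y,t)]$ has the increments of a Brownian motion \textbf{[18]}.
\end{enumerate}

By the flip, (L4)--(L6) also hold with the two endpoints exchanged.

Fix a convex family. Throughout, $\ep\to0$ along the values for which $\ep^3$ is a negative power of $2$. Applying the scaling in (L1) to every member gives a convex family $(L_u)$ with constant $c\ep^2$. We write
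\[
L=L_0,\qquad L'=L_1,\qquad W=\frac{L'-L}{\ep}.
\]
The law of $L$ and the law of $L'$ do not depend on $\ep$, but their joint law may.

The proof of Theorem 1.5 has three parts. Convexity shows that $W$ is bounded, and that an $\LL_0$-geodesic falls short of being an $\LL_1$-geodesic by a finite total amount. If $W$ did not tend to $0$, infinitely many scales would each add a fixed amount to that total. Finally, $W\to0$ is just enough to replace $\LL_0$ by $\LL_1$ one time strip at a time. The second part is a modification argument in the spirit of van den Berg and Kesten \textbf{[23]}. Replacing or resampling thin strips of the landscape is an idea from \textbf{[13]} and \textbf{[17]}.

\begin{lemma}Let $p\ge1$ and $\Lambda>0$. The supremum of $|W(x,0;y,1)|$ over a unit square of pairs $(x,y)$ is bounded in $L^p$, uniformly in $\ep$ and in the square. Moreover, uniformly in $\ep$, $s$, and $\tau\le1$,
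\[
\Big\|\sup_{|x|,|y|\le\Lambda}|W(x,s;y,s+\tau)|\Big\|_p\le C\tau^{1/2}.
\]
\end{lemma}

\begin{proof}Summing the second differences at a point of duration $\tau$ gives, for every integer $k\ge1$,
\[
\frac{L_0-L_{-k}}{k}-c\ep^2\tau k\le L_1-L_0\le\frac{L_k-L_0}{k}+c\ep^2\tau k.
\]
With $k=\lceil\ep^{-1}\tau^{-1/3}\rceil$ this yields $|W|\le\tau^{1/3}\max_\pm|L_{\pm k}-L_0|+2c\tau^{2/3}$. Apply (L2) to each of the three landscapes; the parabolas cancel. For the first claim, first move the square to the origin by a translation and a shear.
\end{proof}

Let $B,\tilde B$ be independent Brownian motions, independent of the family. For $\Lambda>0$ set
\[
\Phi_u=\max_{|x|,|y|\le\Lambda}\big[B(x)+\LL_u(x,0;y,1)+\tilde B(y)\big].
\]
Let $\gamma$ be an $\LL_0$-geodesic between the endpoints attaining $\Phi_0$. Its position at each fixed time is almost surely unique \textbf{[12, Lemma 4.1]}. Write $\gamma_t=(\gamma(t),t)$. For a dyadic interval $D=[s,t]\subset[0,1]$ with midpoint $r$, define its \emph{deficit}
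\[
\mathfrak d(D)=\LL_1(\gamma_s;\gamma_t)-\LL_1(\gamma_s;\gamma_r)-\LL_1(\gamma_r;\gamma_t)\ge0.
\]

\begin{lemma}For every partition $0=t_0<\dots<t_m=1$,
\[
\E\Big[\LL_1(\gamma_0;\gamma_1)-\sum_{i=1}^m\LL_1(\gamma_{t_{i-1}};\gamma_{t_i})\Big]\le c.
\]
In particular $\sum_D\E\,\mathfrak d(D)\le c$. The same holds for the geodesic between two fixed points at times $0$ and $1$.
\end{lemma}

\begin{proof}Let $\ell_u=B(\gamma(0))+\sum_i\LL_u(\gamma_{t_{i-1}};\gamma_{t_i})+\tilde B(\gamma(1))$. Then $\ell_0=\Phi_0$, $\ell_{-1}\le\Phi_{-1}$, and $\ell_1+\ell_{-1}\ge2\ell_0-c$. The quantity in brackets is therefore at most
\[
\Phi_1-\ell_1\le\Phi_1+\Phi_{-1}-2\Phi_0+c.
\]
The $\Phi_u$ are integrable and have the same law, which gives the bound. For dyadic partitions the brackets telescope into the sum of the deficits. For fixed endpoints, omit $B$, $\tilde B$, and the maximum.
\end{proof}

The next lemma shows that the environment outside a short time interval can hold $\gamma$ in place at both ends of the interval. Define
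\[
\mathfrak h_t(y)=\max_{|x|\le\Lambda}[B(x)+\LL_0(x,0;y,t)],\qquad\tilde{\mathfrak h}_t(x)=\max_{|y|\le\Lambda}[\LL_0(x,t;y,1)+\tilde B(y)].
\]
For a given $t$ and an integer $w$, let
\[
h(x)=\ep^{-1}\big(\mathfrak h_t(\ep^2(w+x))-\mathfrak h_t(\ep^2w)\big),
\]
and define $\tilde h$ in the same way from $\tilde{\mathfrak h}_{t+2\ep^3}$.

\begin{lemma}Given $K>0$ and $\rho\in(0,1)$, there are $\Lambda,p_0>0$ such that, for all small $\ep$ and all $t\in[\frac14,\frac12]$, with probability at least $p_0$ some integer $w$ satisfies
\[
h(x)+\tilde h(y)-\tfrac12(x-y)^2\le-Kg(x,y)\quad\text{whenever }\max(|x|,|y|)\ge\rho.\tag{2.1}
\]
\end{lemma}

\begin{proof}First remove the restrictions to $[-\Lambda,\Lambda]$ in the two profiles. By (L6), for each $w$ the processes $S=h+\tilde h$ and $S'=h-\tilde h$ are then independent Brownian motions of variance $4$, and
\[
h(x)+\tilde h(y)=\tfrac12\big(S(x)+S(y)\big)+\tfrac12\big(S'(x)-S'(y)\big).
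\]
Choose $K_1$ such that, with probability at least $\frac12$, we have $\frac12(S'(x)-S'(y))-\frac12(x-y)^2\le K_1g(x,y)$ for all $x,y$. Put $K_2=3(K+K_1)+1$ and consider also the event
\[
S\le1\text{ on }[-\rho,\rho],\qquad S(x)\le-K_2(1+|x|)^{1/4}\text{ for }\rho\le|x|\le3\Lambda\ep^{-2}.
\]
A Brownian motion started strictly below a boundary of this form stays below it for time $m$ with probability of order $m^{-1/2}$ \textbf{[22]}. So this event has probability at least $c_1\ep^2/\Lambda$, with $c_1>0$ independent of $\Lambda\ge1$. Together the two events give (2.1) for $|x|,|y|\le3\Lambda\ep^{-2}$.

The events for different integers $|w|\le\Lambda\ep^{-2}/2$ are disjoint, since each makes $w$ the strict maximizer of the sum of the profiles among these integers. Their union thus has probability at least $2p_0$, for some $p_0>0$ independent of $\Lambda,\ep,t$.

Now restore the restrictions, which can only lower the profiles. By (L2) and the sublinear growth of $B$ and $\tilde B$, we can take $\Lambda\ge8$ so large that the following has probability at least $1-p_0$. For times in $[\frac14,\frac34]$, both profiles are unchanged and at least $-\Lambda$ on $[-\Lambda/2,\Lambda/2]$, and both are at most $\Lambda-\frac12(|y|-\Lambda)_+^2$ at every $y$. Then (2.1) persists in the range above. If $m=\ep^2\max(|x|,|y|)>3\Lambda$, its left side is at most $\ep^{-1}(4\Lambda-m^2/8)\le-m/\ep$, which is below $-Kg(x,y)$ for small $\ep$.
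\end{proof}

We can now prove the central estimate.

\begin{lemma}For every $d\ne0$, $W(0,0;0,1)-W(0,0;d,1)\to0$ in probability.
\end{lemma}

\begin{proof}Fix $\delta\in(0,1)$. All parameters chosen below are independent of $\ep$.

\emph{Step 1: two routes on the time interval $[0,1]$.} Let $\tau\in(0,\frac12)$ and $\varrho\in(0,|d|/6)$. For $i\in\{0,d\}$ let $U_i=[i-|d|/3,i+|d|/3]$ and $J_i=[i-\varrho,i+\varrho]$. Put
\[
f(y)=L(0,0;y,1-\tau),\qquad f'(y)=L'(0,0;y,1-\tau),\qquad T(y,z)=L(y,1-\tau;z,1),
\]
and $\psi(z)=T(i,z)-T(i,i)$ for $z\in J_i$. Define
\[
m_i=\max_{y\in U_i}[f(y)+T(y,i)],\qquad m_i'=\max_{y\in U_i}[f'(y)+T(y,i)],
\]
and set $\Delta=m_0-m_d$, $\Delta'=m_0'-m_d'$, and $\alpha=(\Delta'-\Delta)/\ep$. Lemma 2.1 gives $\|\alpha\|_2\le C_0$, with $C_0$ independent of $\tau$ and $\ep$. Let $G$ be the event that all of the following hold.
\begin{enumerate}[label=(G\arabic*)]
\item For $L$ and $L'$, $|x|\le1$, and $z\in J_i$, the maximum at time $1-\tau$ in the composition law for $(x,0;z,1)$ is attained in $U_i$.
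\item $|W(y,1-\tau;z,1)|\le\delta$ for $|y|,|z|\le2|d|$.
\item $T(y,z)=T(y,i)+\psi(z)$ for $y\in U_i$ and $z\in J_i$.
\item For $|x|\le\rho_0$, the differences $a(x)=L(x,0;y,1-\tau)-f(y)$ and $a'(x)=L'(x,0;y,1-\tau)-f'(y)$ do not depend on $y\in[-2|d|,2|d|]$.
\item $|\alpha|$, $|\Delta|$, and $\sup|\psi|$ are at most $K$. Also $|L(x,0;z,1)+(x-z)^2|\le Kg(x,z)$ for all $x,z$, and $L(x,0;z,1)\le L(x,0;0,1)+K$ for $|x|\le1$ and all $z$.
\end{enumerate}
Choose $\tau$ small using (L2) and Lemma 2.1, then $\varrho$ and $\rho_0<1$ small using (L4), and then $K$ large. In this way $\PP(G)\ge1-\delta^2$ for all $\ep$. On $G$, for $|x|\le\rho_0$ and $z\in J_i$,
\[
L(x,0;z,1)=a(x)+m_i+\psi(z),\qquad\big|L'(x,0;z,1)-a'(x)-m_i'-\psi(z)\big|\le\delta\ep.\tag{2.2}
\]
In particular $|W(0,0;0,1)-W(0,0;d,1)-\alpha|\le2\delta$ on $G$. Since $\delta$ is arbitrary, it suffices to prove
\[
\limsup_{\ep\to0}\E|\alpha|\le(8+2C_0)\delta.\tag{2.3}
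\]

\emph{Step 2: crossings in both directions.} Let $\mathcal T$ be generated by the family on $[1-\tau,1]$. Given $\mathcal T$, the variables $\Delta$ and $\Delta'$ have the same law, because $f$ and $f'$ do. This law has a density bounded by a constant $C_1$. Indeed, up to sign $\Delta$ is the increment of $f$ across the gap between $U_0$ and $U_d$, plus a function of the increments inside these intervals, and (L5) applies. Hence for every $\zeta\in\R$,
\[
\varphi(\zeta):=\PP(\Delta<\zeta<\Delta'\mid\mathcal T)=\PP(\Delta'<\zeta<\Delta\mid\mathcal T),\qquad\E\int\varphi=\frac\ep2\E|\alpha|.
\]
Define
\[
\varphi_+(\zeta)=\PP(G,\ \Delta<\zeta<\Delta'-3\delta\ep\mid\mathcal T),\qquad\varphi_-(\zeta)=\PP(G,\ \Delta'+3\delta\ep<\zeta<\Delta\mid\mathcal T),
\]
and $\varphi_*=\min(\varphi_+,\varphi_-)$. Since $\varphi_\pm\le\varphi$, we have $\varphi_*\ge\varphi_++\varphi_--\varphi$. Therefore
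\[
\E\int\varphi_*\ge\ep\,\E\big[(|\alpha|-3\delta)_+;G\big]-\frac\ep2\E|\alpha|\ge\ep\Big(\frac12\E|\alpha|-(3+C_0)\delta\Big).\tag{2.4}
\]
By (G5), $\varphi_*$ is at most $C_1K\ep$, is supported in $[-K,K]$, and vanishes unless $\sup|\psi|\le K$.

\emph{Step 3: a tie produced on $[1,2]$.} Let $k(z)=L(z,1;0,2)$, and from now on let
\[
\zeta=\max_{J_d}(\psi+k)-\max_{J_0}(\psi+k).
\]
Let $G'$ be the event that $|L(z,1;q,2)+(z-q)^2|\le K'g(z,q)$ for all $z,q$, and that for $|q|\le\rho$,
\begin{gather*}
L(z,1;q,2)\le L(0,1;q,2)-2K\text{ for all }z\notin J_0\cup J_d,\tag{2.5}\\
L(z,1;q,2)-k(z)\text{ does not depend on }z\in J_0\cup J_d.\tag{2.6}
\end{gather*}
We claim that for suitable $\rho\le\rho_0$, $K'$, and $p_1>0$,
\[
\E[\varphi_*(\zeta);G']\ge p_1\Big(\E\int\varphi_*-\delta\ep\Big).\tag{2.7}
\]

Choose $K_0$ such that the event $\{\sup k\le K_0,\ k(0)\ge-K_0,\ k(d)\ge-K_0\}$ has positive probability. Let $\phi_i$ be the tent function on $J_i$ with $\phi_i(i)=1$. Let $\xi$ be an independent uniform variable on $[0,b_0]$, where $b_0=4K_0+5K$. Let $\pi$ be the law of
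\[
k+(2K_0+3K)\phi_0+\xi\phi_d
\]
conditioned on that event. By (L5), $\pi$ has a density $\Theta$ with respect to the law of $k$.

Fix $\psi$ with $\sup|\psi|\le K$, and recall that $\psi(0)=\psi(d)=0$. The value of $\zeta$ for the modified function is $1$-Lipschitz in $\xi$. It is at most $-K$ at $\xi=0$ and at least $K$ at $\xi=b_0$. So the $\pi$-mean of $\varphi_*(\zeta)$ is at least $b_0^{-1}\int\varphi_*$.

Under the measure $\Theta(k)\,d\PP$, almost surely $k(z)\le k(0)-3K$ off $J_0\cup J_d$. By continuity, (L2), and (L4), the event $G'\cap\{\Theta(k)\le\Theta_0\}$ has probability at least $1-\delta/(b_0C_1K)$ under this measure, once $\rho$ is small and $K',\Theta_0$ are large. The family on $[1,2]$ is independent of $\mathcal T$, and $\varphi_*\le C_1K\ep$. This gives (2.7) with $p_1=1/(b_0\Theta_0)$.

\emph{Step 4: the deficit of one interval.} On $G\cap G'$ the composition law gives, for a constant $K''$,
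\[
L(x,0;q,2)\le-\tfrac12(x-q)^2+K''g(x,q),\qquad L(0,0;0,2)\ge-K''.
\]
Take $\Lambda$ and $p_0$ from Lemma 2.3 with the constants $3K''$ and $\rho$. This fixes one path $\gamma$ for all $\ep$.

Let $D=[t,t+2\ep^3]$ be a dyadic interval in $[\frac14,\frac12]$. Condition on $B$, $\tilde B$, and the family outside $D$, on the event that (2.1) holds for some $w$, and select such a $w$ measurably. Rescale the family on $D$ about $(\ep^2w,t)$. By (a) and (b) it has the law of $(L_u)$ on $[0,2]$, and we use the notation above for it.

Let $x^*,z^*,q^*$ be the rescaled positions of $\gamma$ at times $0,1,2$. They maximize
\[
h(x)+L(x,0;z,1)+L(z,1;q,2)+\tilde h(q).
\]
On $G\cap G'$, (2.1) forces $|x^*|,|q^*|\le\rho$, and then (G5) and (2.5) force $z^*\in J_0\cup J_d$. On this set, by (2.2) and (2.6), the expression is a sum of a function of $x$, a function of $z$, and a function of $q$.

Let $z_i$ be the leftmost maximizer of $\psi+k$ on $J_i$. Let $q_0$ be the leftmost maximizer of $L(0,1;q,2)+\tilde h(q)$ on $[-\rho,\rho]$. By uniqueness, on $G\cap G'$ we have $q^*=q_0$, and
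\[
z^*=z_0\text{ if }\Delta>\zeta,\qquad z^*=z_d\text{ if }\Delta<\zeta.
\]
Put
\[
\zeta'=\psi(z_d)+L'(z_d,1;q_0,2)-\psi(z_0)-L'(z_0,1;q_0,2).
\]
By (2.2), the $L'$-value of the route $x^*\to z_0\to q_0$ minus that of $x^*\to z_d\to q_0$ is within $2\delta\ep$ of $\Delta'-\zeta'$.

Neither $\zeta$ nor $\zeta'$ depends on the family on $[0,1-\tau]$, so condition on everything else. If $\zeta'\ge\zeta$, then on $G\cap\{\Delta'+3\delta\ep<\zeta<\Delta\}$ the path uses $z_0$, while the other route is better for $L'$ by at least $\delta\ep$. If $\zeta'<\zeta$, the same holds with the routes exchanged on $G\cap\{\Delta<\zeta<\Delta'-3\delta\ep\}$. In either case, on $G'$, the conditional probability that $\mathfrak d(D)\ge\delta\ep^2$ is at least $\varphi_*(\zeta)$. The extra factor $\ep$ undoes the rescaling. By (2.4) and (2.7),
\[
\E\,\mathfrak d(D)\ge\delta p_0p_1\ep^3\Big(\frac12\E|\alpha|-(4+C_0)\delta\Big)_+.
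\]
There are $\ep^{-3}/8$ such intervals for each small $\ep$. Lemma 2.2 now shows that the last factor is summable over $\ep$, which proves (2.3).
\end{proof}

\begin{lemma}For every $\Lambda$, $\sup_{|x|,|y|\le\Lambda}|W(x,0;y,1)|\to0$ in probability.
\end{lemma}

\begin{proof}Write $W_0=W(0,0;0,1)$. Apply Lemma 2.4 and translation invariance to the family and to its flip. This gives $W(x,0;y,1)-W_0\to0$ in probability for fixed $x,y$.

We next make this uniform. Fix $\eta>0$ and $\tau\in(0,\frac12)$. By (L3) there are a number $\Lambda'$ independent of $\tau$ and a finite set $\mathcal P$ of rational pairs in $[-\Lambda,\Lambda]^2$, neither depending on $\ep$, such that the following has probability at least $1-\eta$. Every $L$-geodesic with rational endpoints in $[-\Lambda,\Lambda]$ stays in $[-\Lambda',\Lambda']$, and agrees at times $\tau$ and $1-\tau$ with the geodesic of a pair in $\mathcal P$.

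Let $\omega$ be the supremum of $|W|$ for the two time intervals $[0,\tau]$ and $[1-\tau,1]$, with positions in $[-\Lambda',\Lambda']$. Lemma 2.1 gives $\E\omega\le C\tau^{1/2}$. Suppose the geodesics of $(x,y)$ and $(x',y')\in\mathcal P$ share the points $o,o'$ at the two times. Then
\[
W(x,0;y,1)\ge W(o;o')-2\omega,\qquad W(x',0;y',1)\le W(o;o')+2\omega+R/\ep,
\]
where $R\ge0$ is the bracket in Lemma 2.2 for the pair $(x',y')$ and the rescaled family. Thus $\E R\le c\ep^2$. Let $\ep$, then $\tau$, then $\eta$ tend to $0$. By continuity of $W$, the negative part of $W(x,0;y,1)-W_0$ tends to $0$ in probability, uniformly on $[-\Lambda,\Lambda]^2$. The convex family $(\LL_{1-u})_u$ has $-W$ in place of $W$, which handles the positive part.

It remains to show $W_0\to0$. Let $m$ be a power of $2$ and cut $[0,1]$ into $m$ equal intervals. The sum of $W$ over the corresponding pieces of the $L$-geodesic from $(0,0)$ to $(0,1)$ is at most $W_0$. The same sum along the $L'$-geodesic is at least $W_0$. By the uniform statement at scale $\ep m^{-1/3}$, both sums differ by $o_\PP(1)$ from
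\[
\sum_{i=1}^mW\Big(0,\frac{i-1}m;0,\frac im\Big).
\]
The terms are independent and centered. By scaling and Lemma 2.1, each has variance at most $Cm^{-4/3}$. Now let $m\to\infty$.
\end{proof}

The last lemma measures the effect of one strip on a whole passage value. Lemma 2.5 has no rate, so we cannot afford to lose even a logarithm here.

\begin{lemma}Fix $\vartheta>0$ and let $t,t'\in[\vartheta,1]$. Let $h$ and $\tilde h$ have the laws of $x\mapsto\ep^{-1}\LL(0,0;\ep^2x,t)$ and $y\mapsto\ep^{-1}\LL(\ep^2y,0;0,t')$. Suppose $h$, $\tilde h$, and $(L,L')$ are independent. Put
\[
S^*=\max(h+\tilde h),\qquad F=\max_{x,y}\big[h(x)+L(x,0;y,1)+\tilde h(y)\big],
\]
and define $F'$ in the same way from $L'$. Then, uniformly in $t$ and $t'$,
\[
\|F-S^*\|_2\le C,\qquad\|F'-F\|_2=o(\ep).
\]
\end{lemma}

\begin{proof}For integers $i,l$, let $\Box_{il}=[i,i+1]\times[i+l,i+l+1]$ and
\[
e_{il}=\exp\Big(\sup_{(x,y)\in\Box_{il}}\big[h(x)+\tilde h(y)-(x-y)^2\big]-S^*\Big).
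\]
We consider only $|i|\le\ep^{-5/2}$ and $|l|\le\ep^{-1}$, and first show that for small $\ep$,
\[
\sum_i\E e_{il}\le Ce^{-|l|}.\tag{2.8}
\]
Put $m=\ep^{-2}$ and $S=h+\tilde h$. Let $[a,b]$ be the smallest interval containing $[i,i+1]$ and $[i+l,i+l+1]$. Let $O$ be the sum of the oscillations of $h$ and $\tilde h$ on it, and set
\[
Y_+=\max_{[b,b+m]}S-S(b),\qquad Y_-=\max_{[a-m,a]}S-S(a).
\]
Then $e_{il}\le\exp\big(O-\frac12Y_+-\frac12Y_--(|l|-1)_+^2\big)$.

By shear invariance and (L5), at the cost of a constant factor we may treat $h$ and $\tilde h$ on $[a-m,b+m]$ as independent Brownian motions with drifts $-2\ep^3i/t$ and $-2\ep^3i/t'$. Then $O,Y_+,Y_-$ are independent, and $\E e^O\le Ce^{C|l|}$. The drift of $S$ has absolute value $\nu\asymp\ep^3|i|$, and $\nu\le1$. Let $Y$ be the maximum on $[0,m]$ of a Brownian motion of variance $4$. The reflection principle and Girsanov's formula give
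\[
\PP(Y\le y)\le
\begin{cases}Cy\,m^{-1/2}e^{\nu y/4-\nu^2m/8}&\text{for drift }\nu,\\ Cy\,(m^{-1/2}+\nu)&\text{for drift }-\nu.\end{cases}
\]
One of $Y_\pm$ is of each kind. Integrating against $e^{-y/2}$ gives
\[
\E e^{-(Y_++Y_-)/2}\le\frac Cm\Big(1+\frac{|i|}m\Big)e^{-c_1i^2/m^2}.
\]
The sum over $i$ is bounded, which proves (2.8).

Let $\Omega$ be the event that the constants in (L2) for $L$, $L'$, and the two unscaled profiles are at most $\ep^{-1/10}$. On $\Omega$, comparison with $(0,0)$ shows that a maximizer $(x,y)$ for $F$ or $F'$ satisfies
\[
(\ep^2x)^2+(\ep^2y)^2+\ep(x-y)^2\le6\ep^{-1/10}g(\ep^2x,\ep^2y).
\]
For small $\ep$ it therefore lies in one of our squares. The probability of $\Omega^c$ decays faster than any power of $\ep$, while $\ep F$, $\ep F'$, and $\ep S^*$ have bounded moments. So $\Omega^c$ is negligible in both claims.

Let $\Xi_{il}$ and $V_{il}$ be the suprema over $\Box_{il}$ of $|L(x,0;y,1)+(x-y)^2|$ and $|W(x,0;y,1)|$. The law of $\Xi_{il}$ does not depend on $i,l$, and it has all exponential moments. Let $w$ maximize $S$, and put $\chi=L(w,0;w,1)$. Given $h$ and $\tilde h$, the law of $\chi$ is $\TW$. On $\Omega$,
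\[
e^{\chi}\le e^{F-S^*}\le\sum_{i,l}e_{il}e^{\Xi_{il}},
\]
and (2.8) gives the first claim.

If a maximizer $(x^*,y^*)$ for $F$ lies in $\Box_{il}$, then $e_{il}e^{\Xi_{il}-\chi}\ge1$. Condition on $h,\tilde h$, and use H\"older's inequality and translation invariance to get
\[
\E\big[W(x^*,0;y^*,1)^2;\Omega\big]\le\sum_{i,l}\E\big[e_{il}V_{il}^2e^{\Xi_{il}-\chi}\big]\le C\sum_le^{-|l|}\|V_{0l}\|_4^2.
\]
This tends to $0$ by Lemmas 2.1 and 2.5 and dominated convergence. The same holds at a maximizer for $F'$. Since $(F'-F)/\ep$ lies between the values of $W$ at the two maximizers, the second claim follows.
\end{proof}

\begin{proof}[Proof of Theorem 1.5]Applying one translation, scaling, or shear to all members preserves the class of convex families, as does shifting the index. By continuity it suffices to show $\LL_0(0,0;0,1)=\LL_1(0,0;0,1)$ almost surely.

Fix a dyadic $\vartheta\in(0,\frac14)$ and cut $[\vartheta,1-\vartheta]$ into $m\le\ep^{-3}$ strips of duration $\ep^3$. Let $F_j$ be the passage value from $(0,0)$ to $(0,1)$ obtained by composing $\LL_1$ on the first $j$ strips with $\LL_0$ at all other times. All the $F_j$ have the same law. Moreover, $F_j-F_{j-1}$ has mean zero given the family outside the $j$th strip.

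If that strip is $[t,t+\ep^3]$, let
\[
S_j^*=\max_x\big[\LL_0(0,0;x,t)+\LL_0(x,t+\ep^3;0,1)\big],
\]
which depends only on the family outside it. After undoing the scaling, Lemma 2.6 gives $\|F_0-S_j^*\|_2\le C\ep$ and $\|F_j-F_{j-1}\|_2=o(\ep^2)$, uniformly in $j$. Hence
\[
\E(F_m-F_0)^2=-2\E[F_0(F_m-F_0)]=-2\sum_{j=1}^m\E\big[(F_0-S_j^*)(F_j-F_{j-1})\big]=o(1).
\]
But $F_m$ does not depend on $\ep$, so $F_m=F_0$ almost surely.

Evaluate the maximum defining $F_m$ along the $\LL_1$-geodesic. By (L2), this gives $F_0\ge\LL_1(0,0;0,1)-O(\vartheta^{1/4})$, with a finite random constant. Letting $\vartheta\to0$, we get $\LL_0(0,0;0,1)\ge\LL_1(0,0;0,1)$. The two sides have the same law, so they are equal.
\end{proof}

\subsection{Convergence Conditions}

\quad We now turn Theorem 1.5 into a statement about tails. Say that random fields $\LL^n$ \emph{converge to the landscape} if $(\LL^n(p_n^j))_{j\le m}\xrightarrow{D}(\LL(p^j))_{j\le m}$ for any finitely many convergent sequences of arguments $p_n^j\to p^j$ in the domain of $\LL$. This implies $\LL^n(p_n)-\LL^n(p)\to0$ in probability when $p_n\to p$.

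\begin{lemma}Suppose that $\LL_u^n$ converges to the landscape for each $u\in\Z$. Suppose also that, on every finite set of arguments and indices,
\begin{enumerate}
\item values belonging to disjoint closed time intervals are independent for large $n$,
\item the joint law is invariant under translations, up to $o(1)$ changes of the arguments, and
\item $\LL^n_{u+1}-2\LL^n_u+\LL^n_{u-1}\ge-c(t-s)-o_\PP(1)$, with a fixed $c$.
\end{enumerate}
Then $\LL_u^n(p_n)-\LL_0^n(p_n)\to0$ in probability for every $u$ and every $p_n\to p$.
\end{lemma}

\begin{proof}Take any subsequential joint limit at all rational arguments and all $u$. Each member extends continuously to a directed landscape. The three conditions pass to the limit and extend by continuity to (a), (b), and (c). By Theorem 1.5 the members are equal.
\end{proof}

This will locate the sum under the polymer measure to within $o(n^{2/3})$. The remaining distance is covered by independent local changes of the path.

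\begin{definition}Random probability measures $Q_n$ on $\R$ \textbf{split} if there are constants $c_0,C_0>0$ for which the following holds with probability tending to $1$. The measure $4Q_n$ dominates a probability mixture of laws of sums $y+Y_1+\dots+Y_m$, where $y$ is constant, $c_0n\le m\le C_0n$, and the $Y_i$ are independent, with variance at least $c_0$ and range of length at most $C_0$.
\end{definition}

\begin{lemma}Let $\pi_n$ be random nonzero finite measures on $\R$ with bounded support, and put $Z_n(b)=\int e^{bx}d\pi_n(x)$. Fix $b>0$ and a deterministic sequence $E_n$. Suppose the measures $dQ_n=e^{bx}d\pi_n/Z_n(b)$ split. Suppose there is $C$ such that, for every $\delta>0$, there are $b_n^\pm$ with $n^{1/3}(b_n^\pm-b)\to\pm\delta$ and
\[
\log Z_n(b_n^\pm)-\log Z_n(b)-(b_n^\pm-b)E_n\le\big(C\delta^2+o_\PP(1)\big)n^{1/3}.\tag{2.9}
\]
Then
\[
\log\pi_n[E_n,\infty)=\log Z_n(b)-bE_n+o_\PP(n^{1/3}).
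\]
\end{lemma}

\begin{proof}The upper bound is Markov's inequality. For the lower bound, fix $\eta>0$. By (2.9),
\[
Q_n\big(|x-E_n|>\eta n^{2/3}\big)\le2\exp\big((C\delta^2-\delta\eta+o_\PP(1))n^{1/3}\big),
\]
which tends to $0$ in probability if $\delta$ is small. Each law in the mixture has variance $O(n)$. So, with probability tending to $1$, at least half of the mixture consists of laws with mean within $2\eta n^{2/3}$ of $E_n$.

Let $Y$ have such a law, and put $\ell(\lambda)=\log\E e^{\lambda(Y-E_n)}$. For $|\lambda|\le1$, tilting by $e^{\lambda Y}$ keeps the summands independent and changes their variances by bounded factors. Thus $\ell''(\lambda)\asymp n$. Since $|\ell'(0)|\le2\eta n^{2/3}$, there is $\lambda=O(\eta n^{-1/3})$ with $\ell'(\lambda)=0$. By convexity, $\ell(\lambda)\ge\lambda\ell'(0)\ge-C_1\eta^2n^{1/3}$.

The tilted law has mean $E_n$. By the Berry--Esseen theorem it gives $[E_n,E_n+C_2]$ probability at least $n^{-1/2}$, if the constant $C_2$ is large. Undoing the tilt and averaging over the mixture,
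\[
Q_n[E_n,E_n+C_2]\ge c_1n^{-1/2}e^{-C_1\eta^2n^{1/3}}.
\]
Finally, $\pi_n[E_n,\infty)\ge Z_n(b)e^{-b(E_n+C_2)}Q_n[E_n,E_n+C_2]$, and $\eta$ is arbitrary.
\end{proof}

\section{Proofs of Main Results}

\quad We need one result about the Brownian polymer. Take independent two-sided standard Brownian motions $B_j$, $j\in\Z$, and let
\[
Z_b(a,k;a',k')=\int\exp\Big(b\sum_{j=k}^{k'}\big(B_j(r_j)-B_j(r_{j-1})\big)\Big)dr_k\cdots dr_{k'-1},
\]
where the integral is over $a=r_{k-1}<r_k<\dots<r_{k'}=a'$. Put $\kappa=\Psi'(\theta)=\beta^2$. To $(x,s)$ we associate $(a,k)=(\kappa sn+2A^2xn^{2/3},\lfloor sn\rfloor)$, and to $(y,t)$ we associate $(a',k')$ in the same way.

\begin{theorem}[\textbf{[24]}, \textbf{[13]}]For every $\theta>0$, the fields
\[
\frac{\log Z_1(a,k;a',k')-\theta(a'-a)+\Psi(\theta)(k'-k)}{An^{1/3}}
\]
converge to the landscape.
\end{theorem}

Vir\'ag \textbf{[24]} proves convergence to the KPZ fixed point from general initial data, locally uniformly in space. Theorem 1.1 of Dauvergne and Zhang \textbf{[13]} identifies any field with these marginals, independent increments, and the reverse triangle inequality as the directed landscape.\footnote{The application to this polymer is written out in the earlier versions of \textbf{[13]}. The December 2026 version requires the marginals from finite combinations of narrow wedges, which \textbf{[24]} supplies. Moving arguments cause no difficulty: superadditivity bounds the value at $p_n$ from below by the value at a slightly shortened fixed argument, up to a small error, and the values at $p_n$ and $p$ have the same limit law.}

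\begin{proof}[Proof of Theorem 1.3]By Brownian scaling, $\beta H$ has the law of the sum $\tilde H$ defined with $r_n=\kappa n$. We apply Lemma 2.9 with $b=1$ to the quenched law $\pi_n$ of $\tilde H$, at the level $\beta E_n$.

Fix $\delta>0$. Put $b_u=1+u\delta n^{-1/3}$ and $\nu_u=u\delta\kappa/A^2$, and define
\begin{align*}
\LL_u^n(x,s;y,t)={}&\frac{\log Z_{b_u}(a,k;a',k')-\theta b_u^2(a'-a)+(\Psi(\theta)+2\log b_u)(k'-k)}{An^{1/3}}\\
&+2\nu_u(y-x)+\nu_u^2(t-s).
\end{align*}
For each fixed $b>0$, the field $Z_b(a,k;a',k')$ has the law of $b^{-2(k'-k)}Z_1(b^2a,k;b^2a',k')$. Also,
\[
b_u^2a=\kappa sn+2A^2\big(x+\nu_us+o(1)\big)n^{2/3}.
\]
So Theorem 3.1 and shear invariance show that each $\LL^n_u$ converges to the landscape.

Disjoint closed time intervals use different motions for large $n$. The joint law is invariant under shifts of $x$, and under shifts of $s$ by multiples of $1/n$. Since $\log Z_b$ is convex in $b$, condition 3 of Lemma 2.7 holds with $c=2\delta^2(\theta\kappa+1)/A$. Apply that lemma to the endpoints $(a,k)=(0,1)$ and $(a',k')=(\kappa n,n)$. For $u=\pm1$ it gives
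\begin{align*}
\log Z_{b_u}-\log Z_1&=\theta\kappa n(b_u^2-1)-2n\log b_u-A\nu_u^2n^{1/3}+o_\PP(n^{1/3})\\
&\le(b_u-1)(2\theta\kappa-2)n+\big((\theta\kappa+1)\delta^2+o_\PP(1)\big)n^{1/3}.
\end{align*}
Since $\beta E_n=(2\theta\kappa-2)n+o(n^{2/3})$, this is (2.9).

We next check splitting. Let $U$ be the uniform law of $r$, and let $Q$ be proportional to $e^{\tilde H}dU$. Put $m=\lfloor n/2\rfloor$, and call $(r_{2i-2},r_{2i})$ the $i$th block, $i\le m$. Given the times of even index, the times $r_{2i-1}$ are independent under $Q$. Moreover, $\tilde H$ is then a constant plus $\sum_iY_i(r_{2i-1})$, where $Y_i=B_{2i-1}-B_{2i}$. Call a block \emph{good} if $Y_i$ has oscillation at most $C_0$ on it and variance at least $c_0$ under the uniform law on it. Its variance under $Q$ is then at least $c_0e^{-C_0}$. Let $\mathcal B$ be the event that fewer than $m/4$ blocks are good.

At most $m/4$ blocks are longer than $4\kappa n/m$. Under $U$, any $j$ specified blocks are all shorter than $\eta$ with probability at most $(\eta/\kappa)^j$, by comparing volumes of simplices. Given $r$, the blocks of intermediate length fail to be good independently, each with probability at most some $q$. For fixed $\eta$, we can make $q$ arbitrarily small by the choice of $c_0$ and $C_0$. Hence, for $\eta<\kappa$,
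\[
(\PP\otimes U)(\mathcal B)\le2^m\big((\eta/\kappa)^{m/4}+q^{m/4}\big)\le e^{-Rn}
\]
for large $n$, with $R$ as large as we wish. The Cauchy--Schwarz inequality gives $\E\int_{\mathcal B}e^{\tilde H}dU\le e^{\kappa n-Rn/2}$. Jensen's inequality gives $\int e^{\tilde H}dU\ge e^{-n}$ with probability tending to $1$. For large $R$, therefore, $Q(\mathcal B)\to0$ in probability. Conditioning also on the times in the blocks that are not good shows that the laws of $\tilde H$ under $Q$ split.

The simplex has volume $\exp(n(1+\log\kappa)+O(\log n))$. So Lemma 2.9 and Theorem 3.1 give
\[
\log\pi_n[\beta E_n,\infty)=n\big(\theta\kappa-\Psi(\theta)-1-\log\kappa\big)-\beta E_n+An^{1/3}\chi_n,\qquad\chi_n\xrightarrow{D}\TW.
\]
The deterministic part equals $-In-\beta(E_n-vn)$.
\end{proof}

\begin{proof}[Proof of Theorem 1.1 \& Corollary 1.2]We approximate each row by a Brownian motion, as in \textbf{[2]} and \textbf{[5]}. Let $S_j(i)=\sum_{i'\le i}X_{i',j}$. By Sakhanenko's theorem \textbf{[21]}, there are independent standard Brownian motions $B_j$ with $\E\max_{i\le N}|S_j(i)-B_j(i)|^p\le C_pKN$. Extend them to negative times and set
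\[
R=2\sum_{j=1}^M\ \max_{0\le i\le N}\ \sup_{|r-i|\le1}|S_j(i)-B_j(r)|.
\]
Then $\E R\le CMN^{1/p}$. By the assumption on $M$,
\[
R\sqrt{M/N}=o_\PP(M^{1/3}).\tag{3.1}
\]

A path is a sequence $1=i_0\le i_1\le\dots\le i_M=N$, and $S_\sigma=\sum_j(S_j(i_j)-S_j(i_{j-1}-1))$. Let $H$ be the Brownian sum with $M$ motions and $r_M=N$. The map $i_j=\lceil r_j\rceil$, $1\le j<M$, sends a set of volume at most $1$ to each path, and $|H(r)-S_\sigma|\le R$ on that set.

For a bound in the other direction, put $N'=N+M-1$. Let $H'$ be the Brownian sum with $r_M=N'$, built from the increments of $r\mapsto B_j(r-j+1)$. The unit cubes $\prod_{j<M}(i_j+j-2,i_j+j-1)$ are disjoint and lie in its simplex, and $|H'(r)-S_\sigma|\le R$ on the cube of $\sigma$. Hence for every $E$,
\[
\operatorname{vol}\{H\ge E+R\}\le\#\{\sigma:S_\sigma\ge E\}\le\operatorname{vol}\{H'\ge E-R\}.
\]
The number of paths and the volumes of the two simplices agree up to factors $1+O(M^2/N)=1+o(1)$.

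Take $E=v_N\sqrt{MN'}$, where $v_N=v+x(A/\beta)M^{-2/3}$ and $x\in\R$ is fixed. Rescale both time intervals to $[0,M]$. By (3.1), with probability tending to $1$ both thresholds lie between deterministic sequences of the form $v_NM\pm o(M^{1/3})$. Theorem 1.3 with $n=M$ applies to both bounds and gives
\[
\frac{\log\mu_X[v_N\sqrt M,\infty)+IM}{AM^{1/3}}+x\xrightarrow{D}\TW.
\]
The case $x=0$ is Theorem 1.1. For the corollary, $S_{(k)}\ge E$ if and only if $\mu_X[v_N\sqrt M,\infty)\ge e^{-IM}$. The probability of this event tends to $\TW[x,\infty)$.
\end{proof}

In the square, the assumption gives convergence only at fixed temperatures. Egorov's theorem supplies the moving temperatures that we need.

\begin{proof}[Proof of Theorem 1.6]Interpolate the fields in (1.1) continuously. Their laws are measurable functions of $b$ with values in a Polish space. The limit law determines $a_1$ and $a_2$, so these are measurable too. By the theorems of Egorov and Lusin, $J$ is, up to a null set, a countable union of compact sets on which the laws converge uniformly and $a_1,a_2$ are continuous. The function $f$ is convex, so it has a second-order Taylor expansion almost everywhere. Fix a density point $b$ of one of the compact sets at which $f$ has such an expansion.

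Given $\delta>0$, choose $b_{N,u}$ in that compact set with $b_{N,0}=b$ and $N^{1/3}(b_{N,u}-b)\to u\delta$. Let $\LL^N_u$ be the left side of (1.1) at $b_{N,u}$, divided by $a_1(b)$, with $x$ and $y$ divided by $a_2(b)$. Each $\LL_u^N$ converges to the landscape. Conditions 1 and 2 of Lemma 2.7 hold because the weights are i.i.d.

Write $b_{N,u}=\lambda b_{N,u-1}+(1-\lambda)b_{N,u+1}$, so that $\lambda\to\frac12$. Convexity of $\log Z_b$ and the expansion of $f$ give
\[
\lambda\LL^N_{u-1}+(1-\lambda)\LL^N_{u+1}-\LL^N_u\ge-\frac{f''(b)\delta^2}{2a_1(b)}(t-s)-o(1).
\]
The fields are tight, so condition 3 follows. Apply Lemma 2.7 to the endpoints $(1,1)$ and $(N,N)$. This gives (2.9) for the counting measure of the path sums, with $n=N$ and $E_N=f'(b)N$.

It remains to check splitting. Let $Q$ be the measure on paths proportional to $e^{bS_\sigma}$. Jensen's inequality gives $\log Z_b\ge N\log4-o_\PP(N)$. There are at most $e^{\eta'N}$ paths with fewer than $4\eta N$ corners, where $\eta'\to0$ as $\eta\to0$. By Chernoff's bound, with probability tending to $1$ they all have $S_\sigma\le\eta''N$, where also $\eta''\to0$. So for a small fixed $\eta$, their $Q$-mass tends to $0$.

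Every other path has at least $2\eta N$ corners on antidiagonals of one parity. A corner $a$ can be replaced by the opposite vertex $a'$ of its unit square, which lies on the same antidiagonal. Call it \emph{good} if $c_0\le|X_a-X_{a'}|\le C_0$. For a fixed path these events are independent. Since the weights are atomless, their probability is arbitrarily close to $1$ for suitable $c_0,C_0$. So a fixed such path has fewer than $\eta N$ good corners of that parity with probability at most $e^{-RN}$, with $R$ as large as we wish. The Cauchy--Schwarz argument in the proof of Theorem 1.3 shows that these paths also have vanishing $Q$-mass.

With probability tending to $1$, there is therefore a parity for which the paths with at least $\eta N$ good corners of that parity have $Q$-mass at least $\frac14$. Condition on the vertices of the other parity, which determine the good corners, and on all remaining vertices that are not good corners. The choices at the good corners are then independent under $Q$. Their contributions have bounded ranges and variances bounded below. Thus the laws of $S_\sigma$ under $Q$ split, and Lemma 2.9 with (1.1) completes the proof.
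\end{proof}

\begin{center}\textbf{References}\end{center}

{\small
\begin{enumerate}[label={\textbf{[\arabic*]}},itemsep=0pt]
\item A. Auffinger, J. Baik, and I. Corwin. Universality for directed polymers in thin rectangles. arXiv:1204.4445.
\item J. Baik and T. Suidan. A GUE central limit theorem and universality of directed first and last passage site percolation. \emph{Int. Math. Res. Not.} (2005).
\item R. Basu, S. Ganguly, and A. Hammond. Fractal geometry of Airy$_2$ processes coupled via the Airy sheet. \emph{Ann. Probab.} 49 (2021).
\item E. Bates, S. Ganguly, and A. Hammond. Hausdorff dimensions for shared endpoints of disjoint geodesics in the directed landscape. \emph{Electron. J. Probab.} 27 (2022).
\item T. Bodineau and J. Martin. A universality property for last-passage percolation paths close to the axis. \emph{Electron. Commun. Probab.} 10 (2005).
\item A. Borodin, I. Corwin, and P. Ferrari. Free energy fluctuations for directed polymers in random media in $1+1$ dimension. \emph{Comm. Pure Appl. Math.} 67 (2014).
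\item P. Carmona. Directed polymer in random environment and last passage percolation. arXiv:0808.3842.
\item F. Comets, S. Popov, and M. Vachkovskaia. The number of open paths in an oriented $\rho$-percolation model. \emph{J. Stat. Phys.} 131 (2008).
\item I. Corwin and A. Hammond. Brownian Gibbs property for Airy line ensembles. \emph{Invent. Math.} 195 (2014).
\item D. Dauvergne. Wiener densities for the Airy line ensemble. \emph{Proc. Lond. Math. Soc.} 129 (2024).
\item D. Dauvergne, J. Ortmann, and B. Vir\'ag. The directed landscape. \emph{Acta Math.} 229 (2022).
\item D. Dauvergne, S. Sarkar, and B. Vir\'ag. Three-halves variation of geodesics in the directed landscape. \emph{Ann. Probab.} 50 (2022).
\item D. Dauvergne and L. Zhang. Characterization of the directed landscape from the KPZ fixed point. arXiv:2412.13032, version of December 2026.
\item S. Ganguly, V. Ginsburg, and Z. Himwich. Temperature chaos in directed polymers. arXiv:2607.18194.
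\item H. C. Gromoll, M. W. Meckes, and L. Petrov. Quenched central limit theorem in a corner growth setting. \emph{Electron. Commun. Probab.} 23 (2018).
\item D. Grzybowski. Limit theorems for random sums of random summands. arXiv preprint, 2020.
\item Z. Himwich and S. Parekh. The directed landscape is a black noise. arXiv preprint, 2024.
\item K. Matetski, J. Quastel, and D. Remenik. The KPZ fixed point. \emph{Acta Math.} 227 (2021).
\item J. Moriarty and N. O'Connell. On the free energy of a directed polymer in a Brownian environment. \emph{Markov Process. Related Fields} 13 (2007).
\item N. O'Connell and M. Yor. Brownian analogues of Burke's theorem. \emph{Stochastic Process. Appl.} 96 (2001).
\item A. I. Sakhanenko. Estimates in an invariance principle. \emph{Trudy Inst. Mat. (Novosibirsk)} 5 (1985).
\item K. Uchiyama. Brownian first exit from and sojourn over one sided moving boundary and application. \emph{Z. Wahrsch. Verw. Gebiete} 54 (1980).
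\item J. van den Berg and H. Kesten. Inequalities for the time constant in first-passage percolation. \emph{Ann. Appl. Probab.} 3 (1993).
\item B. Vir\'ag. The heat and the landscape I. arXiv:2008.07241.
\end{enumerate}
}

\end{document}
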